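# Limits of pairwise time warping for metric space valued trajectories, with a minimax lower bound on the rotation group

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Metric space valued trajectories can be synchronized by smoothing each of $n$ curves from $m$ noisy observations, aligning the curves in pairs, and averaging. For finite-dimensional warps, Chen and Müller obtained a rate close to $m^{-1/6}$, assuming twice differentiable observation laws, quadratic growth of the Fréchet functions and a local entropy bound. Under conditions of the same type, we show that joint alignment attains the rate $m^{-1/2}+(nm)^{-2/5}$. Our main result is that on the rotation group, when the noise law may differ between subjects, no estimator improves this rate by more than a factor $(\log nm)^{3/5}$, even for a smooth one-parameter family of warps. In this setting two curves cannot be aligned at the parametric rate, and it takes about $m^{1/4}$ curves to restore it. Averages of pairwise statistics cannot exploit the additional curves. In the worst case over subjects, they need about $n^{5/4}$ observations per curve for root-$n$ accuracy, whereas order $n$ is necessary and sufficient for unrestricted estimators.

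KEY WORDS: Random objects, Curve registration, Local Fréchet regression, Minimax rates, Cut locus, Moment matching.

## 1. Introduction

Samples of curves whose values are rotations, matrices or distributions often follow a common pattern at subject-specific speeds. Recovering these speeds is the problem of time warping. Chen and Müller (2022) gave a theory for general metric spaces, which combines local Fréchet regression (Petersen and Müller, 2019) with pairwise synchronization (Tang and Müller, 2008). With $m$ observations per curve and quadratically growing Fréchet functions, their Theorem 3 yields a rate close to $m^{-1/6}$ for the pairwise warps. Their Corollary 3 gives a root-$n$ rate for the global warps of $n$ curves when $m$ grows slightly faster than $n^5$. Related results for vector valued curves require $m$ to grow faster than $n^3$ (Carroll and Müller, 2023).

The smoothing step is now known to attain Euclidean rates, in integrated loss (Schötz, 2022) and uniformly (Im and Jeon, 2026). Minimax rates are also available for means and covariances of manifold valued curves without warping (Chang and Hu, 2026). One might expect finite-dimensional warps to be easier to estimate than the curves themselves. For real-valued curves of unknown shape, shifts and similar parameters can be estimated at the rate $m^{-1/2}$ from two curves (Härdle and Marron, 1990; Gamboa et al., 2007; Vimond, 2010). For growing samples of shifted curves, Bigot and Gendre (2013) obtained this rate when $n$ grows at most like $m^{1/6}$. A term $(nm)^{-2/5}$ appears in their rate for a twice differentiable template, but not in their rate for the shifts.

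We show that this expectation fails for Fréchet mean trajectories. On the rotation group $SO(3)$, with subject-specific noise laws, the term $(nm)^{-2/5}$ is unavoidable, up to a logarithm, for estimating a single warping parameter. The same construction bounds the accuracy of every average of statistics that use $q$ curves at a time; see Theorem 3. We complement this with an estimator that attains $m^{-1/2}+(nm)^{-2/5}$ in general metric spaces under the assumptions of Section 2, with no condition relating $n$ and $m$; see Theorem 2.

The lower bound uses priors with matching moments, a method developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). Mass near the cut locus is known to affect Fréchet means (Hotz and Huckemann, 2015), and near non-uniqueness is known to obstruct their estimation (Hundrieser et al., 2024). In our example all Fréchet functions grow quadratically with a uniform constant, so each mean is individually well behaved. The upper bound builds on the idea of fitting the template and all warps together, as in Kneip and Engel (1995) and Bigot and Gendre (2013).

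Section 2 describes the model. Upper bounds are in Section 3, and lower bounds and their consequences for sampling are in Section 4. All proofs are in the Supplementary Material.

## 2. Time Warping with Subject-Specific Perturbations

Let $(\mathcal M,d)$ be a totally bounded metric space. For subjects $i=1,\dots,n$, we observe independent pairs $(T_{ij},Z_{ij})\in[0,1]\times\mathcal M$, $j=1,\dots,m$, where $n,m\ge2$. Given $T_{ij}=t$, the response $Z_{ij}$ has law $P_{i,t}$. The trajectory of subject $i$ is
$$
Y_i(t)=\operatorname*{argmin}_{z\in\mathcal M}L_i(z,t),\qquad L_i(z,t)=\int d^2(v,z)\,P_{i,t}(dv).
$$
The warping model is $Y_i=\mu\circ h_i^{-1}$, with an unknown template $\mu$ and increasing homeomorphisms $h_i$ of $[0,1]$. Our targets are the pairwise warps and their averages,
$$
g_{i'i}=h_{i'}\circ h_i^{-1},\qquad \bar g_i=n^{-1}\sum_{i'=1}^n g_{i'i}.
$$
Thus $Y_{i'}\circ g_{i'i}=Y_i$, and $\bar g_i=h_i^{-1}$ if the $h_i$ average to the identity. Except in Corollary 1, we treat the subjects as fixed.

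Let $\mathcal G=\{g_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, be a known family of increasing Lipschitz bijections of $[0,1]$. We assume the following, for a constant $C_0\ge1$ and all $i,i'$.

**(G)** For all $\theta,\vartheta\in\Theta$, it holds that $C_0^{-1}\le g_\theta'\le C_0$ almost everywhere, and
$$
\|g_\theta'-g_\vartheta'\|_\infty\le C_0|\theta-\vartheta|,\qquad \|g_\theta-g_\vartheta\|_2\ge C_0^{-1}|\theta-\vartheta|.
$$

**(A1)** The times have a common density with values in $[C_0^{-1},C_0]$. The law $P_{i,t}$ has a density $p_i(t,v)$ with respect to the marginal law of $Z_{ij}$, which is twice differentiable in $t$ with $|\partial_t^2p_i|\le C_0$.

**(A2)** The diameter of $\mathcal M$ is at most $C_0$. For all $r>0$ and $t$, the covering numbers of the ball $B_r(Y_i(t))$ satisfy
$$
\int_0^1\sqrt{1+\log N(r\epsilon,B_r(Y_i(t)),d)}\,d\epsilon\le C_0 .
$$

**(A3)** For all $z$ and $t$, $L_i(z,t)-L_i(Y_i(t),t)\ge C_0^{-1}d^2(z,Y_i(t))$.

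**(A4)** The warp $g_{i'i}$ belongs to $\mathcal G$, and $d(Y_i(s),Y_i(t))\ge C_0^{-1}|s-t|$ whenever $|s-t|\le C_0^{-1}$.

Assumptions (A1)–(A3) follow from conditions (U0), (U2) and (U3) of Chen and Müller (2022) with curvature exponent 2. Assumption (A4) takes the place of their nonzero speed condition and their parametric model for pairwise warps.

Our setting is broader than theirs in two ways. First, they perturb all subjects by random maps with one common law, so that $P_{i,t}$ depends only on the point $Y_i(t)$. Their estimator does not exploit this, and we do not assume it. Second, they take $\mathcal G$ to consist of linear splines with fixed knots. These satisfy (G) under slope bounds. However, only finitely many such splines have an inverse of the same kind, because every breakpoint must be a knot that is mapped to a knot. Since both $g_{i'i}$ and $g_{ii'}$ lie in $\mathcal G$, we use a smooth family for the lower bounds.

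*Example 1.* Let $\mathcal M$ be a compact convex subset of a Hilbert space. This covers correlation matrices with the Frobenius metric, and distributions on a compact interval with the Wasserstein metric. Here (A3) holds automatically.

*Example 2.* Let $\mathcal M=SO(3)$, represented by unit vectors in $\mathbb R^4$ modulo sign, with the geodesic metric $d(z,v)=\arccos|\langle z,v\rangle|$. Since this is a compact Riemannian manifold, (A2) holds for large $C_0$.

We write $\rho^2(y,\tilde y)=\int_0^1d^2(y(t),\tilde y(t))\,dt$ for curves in $\mathcal M$, and measure the error of an estimated warp by
$$
\mathcal R(\hat g,g)=\big(E\|\hat g-g\|_\infty^2\big)^{1/2}.
$$

## 3. Rates of Convergence for Pairwise and Joint Warping

### 3.1 Pairwise Warping

Let $w_{ij}(t)$ be the local linear weights of subject $i$, for the Epanechnikov kernel and bandwidth $b$. We set them to zero where they are undefined. Put
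$$
\hat L_i(z,t)=\sum_jw_{ij}(t)d^2(Z_{ij},z),\qquad \hat R_i(y)=\int_0^1\hat L_i(y(t),t)\,dt .
$$
The local Fréchet regression estimate $\hat Y_i(t)$ minimizes $\hat L_i(\cdot,t)$. The estimator of Chen and Müller (2022), with penalty $\lambda\ge0$, is
$$
\hat g^{\,\mathrm{pair}}_{i'i}=\operatorname*{argmin}_{g\in\mathcal G}\big\{\rho^2(\hat Y_{i'}\circ g,\hat Y_i)+\lambda\|g-\mathrm{id}\|_2^2\big\}.\tag{1}
$$
For this estimator we assume that measurable minimizers exist. In this section, $C$ depends only on $C_0$ and $p$.

**Theorem 1.** *Assume (G) and (A1)–(A4), and let $i\ne i'$.*

*(i) If $b=m^{-1/5}$, then $\mathcal R(\hat g^{\,\mathrm{pair}}_{i'i},g_{i'i})\le C(m^{-2/5}+\lambda^{1/2})$.*

*(ii) In Example 1, there is an estimator $\hat g$, based only on subjects $i$ and $i'$, with $\mathcal R(\hat g,g_{i'i})\le Cm^{-1/2}$. The entropy bound in (A2) is not needed for this.*

Theorem 1 serves as a benchmark. Part (i) transfers the integrated rate of local Fréchet regression (cf. Schötz, 2022) to the warps. Part (ii) is the classical semiparametric rate.

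### 3.2 Joint Warping

Set $n_0=\min\{n,\lceil m^{1/4}\rceil\}$ and $b=(n_0m)^{-1/5}$. Split each subject's observations into two halves, giving criteria $\hat R_i^{(1)}$ and $\hat R_i^{(2)}$. Let $\mathcal G_m$ be a maximal $m^{-1/2}$-separated subset of $(\mathcal G,\|\cdot\|_2)$, and let $\mathcal M_m$ be a finite $m^{-1}$-net of $\mathcal M$.

The first stage fits a common template to $n_0$ subjects:
$$
(\hat\nu,\hat\gamma_1,\dots,\hat\gamma_{n_0})=\operatorname*{argmin}_{\nu:[0,1]\to\mathcal M_m,\ \gamma_k\in\mathcal G_m}\ \sum_{k=1}^{n_0}\hat R_k^{(1)}(\nu\circ\gamma_k^{-1}),\qquad \tilde Y_k=\hat\nu\circ\hat\gamma_k^{-1}.\tag{2}
$$
For given warps, the optimal $\nu(u)$ minimizes $\sum_k\gamma_k'(u)\hat L_k^{(1)}(\cdot,\gamma_k(u))$ over a finite set, so a measurable minimizer exists.

The second stage aligns each subject with these pooled fits:
$$
\tilde g_{ik}=\operatorname*{argmin}_{g\in\mathcal G_m}\hat R_i^{(2)}(\tilde Y_k\circ g^{-1}),\qquad \hat g_{i'i}=n_0^{-1}\sum_{k=1}^{n_0}\tilde g_{i'k}\circ\tilde g_{ik}^{-1}.\tag{3}
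$$
We make no claim about the computational cost of (2).

**Theorem 2.** *Under (G) and (A1)–(A4), for all $n,m\ge2$ and all $i,i'$,*
$$
\mathcal R(\hat g_{i'i},g_{i'i})\le C\big\{m^{-1/2}+(nm)^{-2/5}\big\}.
$$
*The same bound holds for $n^{-1}\sum_{i'}\hat g_{i'i}$ as an estimator of $\bar g_i$.*

## 4. Lower Bounds for Rotation Valued Trajectories

Fix a smooth function $\zeta$ with support in $(1/8,1/4)$, such that $0\le\zeta\le1$ and $\zeta(t_0)=1$ for some $t_0$. Let $g_\theta$ be its flow, so that $g_0=\mathrm{id}$ and $\partial_\theta g_\theta=\zeta\circ g_\theta$. For small $\theta_0>0$, the one-parameter family
$$
\mathcal G=\{g_\theta:|\theta|\le\theta_0\}\tag{4}
$$
satisfies (G) and is closed under inversion.

We say that an estimator has *order $q$* if it is a convex combination, with nonrandom weights, of functions $[0,1]\to[0,1]$ that are each computed from at most $q$ subjects. The estimator (1) and its average over $i'$ have order 2. Every estimator has order $n$ after truncation to $[0,1]$, and truncation does not increase its error.

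**Theorem 3.** *Let $\mathcal M=SO(3)$ and let $\mathcal G$ be as in (4). There are constants $C_0,c>0$ such that, for all $m\ge2$, all $2\le q\le n$ and every estimator $\hat g$ of order $q$,*
$$
\sup\ \mathcal R(\hat g,g)\ \ge\ c\big\{m^{-1/2}+(qm)^{-2/5}(\log qm)^{-3/5}\big\},
$$
*both for $g=g_{21}$ and for $g=\bar g_1$. The supremum is over all laws satisfying (A1)–(A4) with uniformly distributed times.*

Applying Theorem 2 to groups of $q$ subjects shows that this bound is sharp for every $q$, up to the logarithm. For $q=2$, the rate in Theorem 1(i) cannot be improved by any power of $m$. For $q=n$, the parametric rate for $g_{21}$ requires $n\gtrsim m^{1/4}(\log m)^{-3/2}$ curves, and $n\ge m^{1/4}$ suffice. In Example 1, two curves suffice.

The mechanism is as follows. Small atoms near the cut locus add a fine periodic component to the gradient of the Fréchet function, normal to the trajectory. Two subjects with different Hessians respond to it by displacements in different directions. We arrange that the difference of these displacements is tangent to the trajectory, so that it amounts to a time warp. The size of the warp depends on the position of the trajectory within one period, and priors with matching moments hide this position.

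For random warps we obtain the exact rate. Define $\hat h_i$ by $\hat h_i^{-1}=n^{-1}\sum_{i'}\hat g_{i'i}$, with $\hat g_{i'i}$ as in (3).

**Corollary 1.** *Let the $h_i$ be i.i.d. and $C_0$-Lipschitz, with $Eh_i(t)=t$. Assume (G), and that (A1)–(A4) hold conditionally on the subjects. Then*
$$
\mathcal R(\hat h_i,h_i)\le C(m^{-1/2}+n^{-1/2}).
$$
*For $SO(3)$, the family (4) and large $C_0$, this rate is minimax optimal, even if all subjects share one perturbation law.*

The numbers of observations per curve needed for root-$n$ accuracy compare as follows.

| Method | Sufficient order of $m$ | Necessary order of $m$ on $SO(3)$ |
|---|---|---|
| Pairwise, as analyzed by Chen and Müller (2022) | $n^{5+\varepsilon}$ | |
| Estimators of order 2, for $\bar g_i$ | $n^{5/4}$ | $n^{5/4}(\log n)^{-3/2}$ |
| All estimators, for $\bar g_i$ or $h_i$ | $n$ | $n$ |

The lower bound in the last row holds with a common perturbation law. The one in the middle row is a worst case over fixed subjects whose perturbation laws differ and have atoms. We do not claim the second term of Theorem 3 under a common perturbation law and exact warping. It does persist under a common law if an arbitrarily small deviation from the template is allowed; see the remark following its proof. We leave open the logarithmic gap, and whether the second term occurs in Hadamard spaces.

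## Supplementary Material: Proofs

### S.1 Auxiliary Results

In Sections S.1 and S.2, the constants $c,C>0$ depend only on $C_0$ and $p$ and may change from line to line. Write $R_i(y)=\int_0^1L_i(y(t),t)\,dt$. By (G), all $g,\tilde g\in\mathcal G$ satisfy
$$
\|g-\tilde g\|_\infty\le\|g'-\tilde g'\|_\infty\le C\|g-\tilde g\|_2 .\tag{S.1}
$$

**Lemma S.1.** *The following hold for all $i,k$.*

*(a) The function $D(t)=L_i(z,t)-L_i(z',t)$ and its first two derivatives are bounded by $Cd(z,z')$.*

*(b) If each of $\gamma,\tilde\gamma$ is a composition of at most two members of $\mathcal G$ or their inverses, then*
$$
c\|\gamma-\tilde\gamma\|_2\le\rho(Y_i\circ\gamma,Y_i\circ\tilde\gamma)\le C\|\gamma-\tilde\gamma\|_2 .
$$

*(c) If $g\in\mathcal G$ and $\delta=\|g-g_{ik}\|_2$, then $\rho(Y_k\circ g^{-1},Y_i)\le C\delta$ and*
$$
c\delta^2\le R_i(Y_k\circ g^{-1})-R_i(Y_i)\le C\delta^2 .
$$

*(d) $|\mathcal G_m|\le Cm^{p/2}$, and $\sum_{g\in\mathcal G_m}\exp(-am\|g-\gamma\|_2^2)\le C_a$ for all $a>0$ and $\gamma\in L^2[0,1]$.*

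*Proof.* Since $|d^2(v,z)-d^2(v,z')|\le2C_0d(z,z')$, assumption (A1) bounds $D$ and $D''$, and hence $D'$. This proves (a).

Take $z=Y_i(s)$ and $z'=Y_i(t)$. Then $D(s)\le0$, so by (A3),
$$
C_0^{-1}d^2(z,z')\le D(t)\le D(t)-D(s)\le C|s-t|\,d(z,z').
$$
Thus $Y_i$ is $C$-Lipschitz, and
$$
L_i(Y_i(s),t)-L_i(Y_i(t),t)\le C|s-t|^2.\tag{S.2}
$$
The upper bound in (b) follows. If $\|\gamma-\tilde\gamma\|_\infty\le C_0^{-1}$, the lower bound follows from (A4). Otherwise the Lipschitz function $|\gamma-\tilde\gamma|$, which vanishes at 0, lies in $[(2C_0)^{-1},C_0^{-1}]$ on a set of measure at least $c$. Then (A4) gives $\rho\ge c\ge c\|\gamma-\tilde\gamma\|_2$.

For (c), note that $Y_k\circ g^{-1}=Y_i\circ g_{ik}\circ g^{-1}$ and $\|g_{ik}\circ g^{-1}-\mathrm{id}\|_2\asymp\delta$. Apply (b), (A3) and (S.2).

Finally, by (G) and a volume comparison in $\mathbb R^p$, an $L^2$ ball of radius $xm^{-1/2}$ contains at most $C(1+x)^p$ points of $\mathcal G_m$. This gives (d). ∎

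All bandwidths used for the upper bounds satisfy $cm^{-1/4}\le b\le m^{-1/5}$. Each estimator of a pairwise warp involves at most $n_0+2$ subjects. Consider the event that, in each sample or half sample involved, every subinterval of $[0,1]$ of length $b/8$ contains between $cmb$ and $Cmb$ times. By Chernoff's bound on a grid, its complement has probability at most $Cn_0b^{-1}\exp(-cmb)\le C/m$. Warping errors are bounded by 1, so the complement contributes at most $C/m$ to the squared risk. *In the rest of Sections S.1 and S.2, we condition on times in this event.*

With $x_j=(T_{ij}-t)/b$, the matrix $(mb)^{-1}\sum_j(1-x_j^2)_+(1,x_j)^\top(1,x_j)$ has smallest eigenvalue at least $c$. This holds because $[t-b/2,t+b/2]\cap[0,1]$ contains two intervals of length $b/8$ at distance $b/4$. Consequently,
$$
\sum_jw_{ij}(t)=1,\qquad\sum_jw_{ij}(t)(T_{ij}-t)=0,\qquad|w_{ij}(t)|\le\frac{C}{mb}\mathbf 1\{|T_{ij}-t|\le b\}.\tag{S.3}
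$$
Define
$$
\xi_i(z,t)=\sum_jw_{ij}(t)\{d^2(Z_{ij},z)-L_i(z,T_{ij})\},\qquad \Xi_i(y)=\int_0^1\{\xi_i(y(t),t)-\xi_i(Y_i(t),t)\}\,dt .
$$
By Lemma S.1(a), (S.3) and Taylor's formula, every measurable curve $y$ satisfies
$$
\big|\hat R_i(y)-\hat R_i(Y_i)-\{R_i(y)-R_i(Y_i)\}-\Xi_i(y)\big|\le Cb^2\rho(y,Y_i).\tag{S.4}
$$
For fixed $y$, the variable $\Xi_i(y)$ is a sum of independent centered terms. The $j$th term is bounded by $C(mb)^{-1}\int_{|t-T_{ij}|\le b}d(y(t),Y_i(t))\,dt$. By the Cauchy–Schwarz inequality, the squares of these bounds sum to at most $C\rho^2(y,Y_i)/m$. Hoeffding's lemma gives
$$
E\exp\{s\,\Xi_i(y)\}\le\exp\{Cs^2\rho^2(y,Y_i)/m\},\qquad s\in\mathbb R.\tag{S.5}
$$

**Lemma S.2.** *Let $a=1/(4C_0)$. Then*
$$
E\sup_{\nu,\gamma}\sum_{i=1}^{n_0}\big\{-\Xi_i(\nu\circ\gamma_i^{-1})-a\rho^2(\nu\circ\gamma_i^{-1},Y_i)\big\}\le C(n_0+b^{-1})/m,
$$
*where $\nu$ ranges over measurable curves and $\gamma$ over $\mathcal G_m^{n_0}$. The bound also holds for any single subject, with $n_0$ replaced by 1.*

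*Proof.* Fix $\gamma$, and put $y_i=Y_i\circ\gamma_i$ and
$$
V_u(z)=\sum_id^2(z,y_i(u)),\qquad X_u(z)=-\sum_i\gamma_i'(u)\{\xi_i(z,\gamma_i(u))-\xi_i(y_i(u),\gamma_i(u))\}.
$$
Let $z_u$ minimize $V_u$ among $y_1(u),\dots,y_{n_0}(u)$. Comparison with the point $y_k(u)$ nearest to $z$ gives $V_u(z_u)\le4V_u(z)$ for every $z$. Hence $n_0d^2(z,z_u)\le2V_u(z)+2V_u(z_u)\le10V_u(z)$.

Set $a'=a/(14C_0)$. After the substitutions $t=\gamma_i(u)$, the supremum over $\nu$ is at most $S_1(\gamma)+S_2(\gamma)$, where
$$
S_1=\int_0^1X_u(z_u)\,du-a'\Delta(\gamma),\qquad \Delta(\gamma)=\int_0^1V_u(z_u)\,du,
$$
$$
S_2=\int_0^1U_u\,du,\qquad U_u=\sup_z\{X_u(z)-X_u(z_u)-a'n_0d^2(z,z_u)\}.
$$
By (S.5) and independence of the subjects, for each sufficiently small constant $s>0$,
$$
E\exp(smS_1)\le\exp\{-sa'm\Delta(\gamma)/2\}.\tag{S.6}
$$

Let $r_*=(n_0mb)^{-1/2}$. By (S.3), the increments of $mbX_u$ are sub-Gaussian with parameter $Cd(z,z')/r_*$. We use Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6). It states that a process on a set $B$, whose increments are sub-Gaussian with parameter $\sigma d$, has oscillation at most
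$$
C\sigma\Big\{\int_0^\infty\sqrt{\log N(\epsilon,B,d)}\,d\epsilon+x\operatorname{diam}B\Big\}
$$
with probability at least $1-2\exp(-x^2)$. Apply it to the balls $B_{2^kr_*}(z_u)$, $k\ge0$, with $x+k$ in place of $x$, and use (A2). With probability at least $1-4\exp(-x^2)$,
$$
mbU_u\le\max\Big[C(1+x),\ \max_{k\ge1}\{C2^k(1+x+k)-a'4^{k-1}\}\Big]\le C(1+x^2).
$$
Therefore $E\exp(cmbU_u)\le C$.

Put $\ell=3C_0b$, and set $U_u=0$ for $u>1$. The variables $U_{u+k\ell}$, $k\ge0$, depend on disjoint sets of observations. For small $s$, Jensen's inequality gives
$$
E\exp(smS_2)\le\ell^{-1}\int_0^\ell\prod_kE\exp(sm\ell U_{u+k\ell})\,du\le\exp(C/b).\tag{S.7}
$$

It remains to sum over $\gamma$. Since $y_k=Y_i\circ g_{ik}\circ\gamma_k$, Lemma S.1(b) yields
$$
\Delta(\gamma)\ge\frac1{4n_0}\sum_{i,k}\rho^2(y_i,y_k)\ge c\min_k\sum_{i\ne k}\|\gamma_i-g_{ik}\circ\gamma_k\|_2^2 .
$$
By Lemma S.1(d), it follows that $\sum_\gamma\exp\{-cm\Delta(\gamma)\}\le n_0|\mathcal G_m|C^{n_0}$. Combining (S.6) and (S.7) by the Cauchy–Schwarz inequality,
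$$
E\max_\gamma(S_1+S_2)\le\frac2{sm}\log\sum_\gamma E\exp\{sm(S_1+S_2)/2\}\le\frac Cm(b^{-1}+n_0+\log m).
$$
Since $\log m\le C/b$, the claim follows. ∎

**Lemma S.3.** *The fits in (2) satisfy*
$$
n_0^{-1}\sum_{k=1}^{n_0}E\rho^2(\tilde Y_k,Y_k)\le C(m^{-1}+b^4).
$$
*With $b=m^{-1/5}$, the individual fits satisfy $E\rho^2(\hat Y_i,Y_i)\le Cm^{-4/5}$.*

*Proof.* Choose $\gamma_k^*\in\mathcal G_m$ within $m^{-1/2}$ of $g_{k1}$. Choose a measurable $\mathcal M_m$-valued curve $\nu^*$ that is uniformly within $m^{-1}$ of $Y_1$. By minimality, (S.4) and Lemma S.1(c),
$$
E\sum_k\{\hat R_k^{(1)}(\tilde Y_k)-\hat R_k^{(1)}(Y_k)\}\le E\sum_k\{\hat R_k^{(1)}(\nu^*\circ(\gamma_k^*)^{-1})-\hat R_k^{(1)}(Y_k)\}\le Cn_0(m^{-1}+b^4).
$$
By (A3) and (S.4), the $k$th summand on the left is at least $2a\rho^2(\tilde Y_k,Y_k)+\Xi_k(\tilde Y_k)-Cb^4$. Lemma S.2 and the identity $(n_0mb)^{-1}=b^4$ give the first claim. The second follows in the same way for a single subject, starting from $\hat R_i(\hat Y_i)\le\hat R_i(Y_i)$. ∎

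### S.2 Proofs of Results in Section 3

*Proof of Theorem 1.* (i) Put $r=\rho(\hat Y_i,Y_i)+\rho(\hat Y_{i'},Y_{i'})$ and $\hat g=\hat g^{\,\mathrm{pair}}_{i'i}$. By Lemma S.1(b) and (1),
$$
c\|\hat g-g_{i'i}\|_2\le\rho(\hat Y_{i'}\circ\hat g,\hat Y_i)+Cr\le\rho(\hat Y_{i'}\circ g_{i'i},\hat Y_i)+\lambda^{1/2}+Cr\le\lambda^{1/2}+Cr .
$$
Now apply (S.1) and Lemma S.3.

(ii) Here $Y_i(t)=\int v\,P_{i,t}(dv)$ has bounded first and second derivatives. For $g\in\mathcal G$, put $\delta(g)=\|g-g_{i'i}\|_2$ and $f_g=Y_{i'}\circ g-Y_i$. Lemma S.1(b) and (S.1) give $\|f_g\|_2\asymp\delta(g)$ and $\|f_g'\|_\infty\le C\delta(g)$. Let $\Pi$ average over the cells of a partition of $[0,1]$ into equal intervals. If their number is a large enough constant, then $\|\Pi f_g\|_2\asymp\delta(g)$.

Take $b=m^{-1/4}$ and $\check Y_i=\sum_jw_{ij}Z_{ij}$. Let $\hat g$ minimize $\|\Pi(\check Y_{i'}\circ g-\check Y_i)\|_2$ over $\mathcal G_m$. By (S.3), the function inside this norm equals $\Pi f_g+O(b^2)+W_g$. Here $W_g$ is a sum of $2m$ independent centered Hilbert space valued terms, each of norm at most $C/m$. Thus $E\|W_g\|_2\le Cm^{-1/2}$, and the bounded differences inequality gives $P(\|W_g\|_2>x)\le C\exp(-cmx^2)$.

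Choose $g^*\in\mathcal G_m$ with $\delta(g^*)\le m^{-1/2}$. Then
$$
c\,\delta(\hat g)\le Cm^{-1/2}+\|W_{\hat g}\|_2+\|W_{g^*}\|_2 .
$$
For $x$ larger than a constant, a union bound and Lemma S.1(d) yield
$$
P\{\delta(\hat g)>xm^{-1/2}\}\le C\sum_{g\in\mathcal G_m:\ \delta(g)>xm^{-1/2}}\exp\{-cm\delta(g)^2\}\le C\exp(-cx^2/2).
$$
Integrating and using (S.1) proves the claim. ∎

*Proof of Theorem 2.* Fix $i$ and $k\le n_0$, and condition on the first half of the data. Put $r=\rho(\tilde Y_k,Y_k)$ and $\delta(g)=\|g-g_{ik}\|_2$. With $D_u(t)=L_i(\tilde Y_k(u),t)-L_i(Y_k(u),t)$, define
$$
\Psi(g)=R_i(\tilde Y_k\circ g^{-1})-R_i(Y_k\circ g^{-1})=\int_0^1D_u(g(u))\,g'(u)\,du .
$$
Lemma S.1(a) and (S.1) give $|\Psi(g)-\Psi(g_{ik})|\le Cr\delta(g)$. This step requires no regularity of $\tilde Y_k$.

Write $\Xi(g)=\Xi_i(\tilde Y_k\circ g^{-1})$, computed from the second half. We have $\rho(\tilde Y_k\circ g^{-1},Y_i)\le C\{r+\delta(g)\}$. By Lemma S.1(c) and (S.4), there is a constant $c_1>0$ such that
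$$
2c_1\delta(g)^2-C(r^2+b^4)\le\hat R_i^{(2)}(\tilde Y_k\circ g^{-1})-\hat R_i^{(2)}(Y_i)-\Psi(g_{ik})-\Xi(g)\le C\{\delta(g)^2+r^2+b^4\}.
$$
Compare $\tilde g_{ik}$ with a point $g^*\in\mathcal G_m$ satisfying $\delta(g^*)\le m^{-1/2}$. This gives
$$
c_1\delta(\tilde g_{ik})^2\le C(m^{-1}+r^2+b^4)+\Xi(g^*)+\max_{g\in\mathcal G_m}\{-\Xi(g)-c_1\delta(g)^2\}.
$$
The term $\Xi(g^*)$ is centered. For a small constant $s>0$, (S.5) and Lemma S.1(d) bound the expected maximum by
$$
\frac1{sm}\log\sum_{g\in\mathcal G_m}\exp\big[Cs^2m\{r^2+\delta(g)^2\}-sc_1m\delta(g)^2\big]\le C(r^2+m^{-1}).
$$
Hence, by (S.1),
$$
E\|\tilde g_{ik}-g_{ik}\|_\infty^2\le C\{m^{-1}+b^4+E\rho^2(\tilde Y_k,Y_k)\}.
$$
All the warps are bi-Lipschitz and $g_{i'i}=g_{i'k}\circ g_{ik}^{-1}$. Therefore the same bound holds for $E\|\tilde g_{i'k}\circ\tilde g_{ik}^{-1}-g_{i'i}\|_\infty^2$. Average over $k$, apply Lemma S.3, and note that $b^4\le(nm)^{-4/5}+m^{-1}$. The claim for $\bar g_i$ follows from the triangle inequality. ∎

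### S.3 Proofs of Results in Section 4

*Proof of Theorem 3.* Subjects $2,\dots,n$ will all have the same law, so it suffices to define $P_{i,t}$ for $i=1,2$.

**Step 1: Two base laws.** Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$, and identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$. Use the chart
$$
z(x)=\frac{(\cos x_1,\ \sin x_1,\ x_2,\ x_3)}{\sqrt{1+x_2^2+x_3^2}} .
$$
The rotation $\Gamma_t$ by angle $t$ in the $(e_0,e_1)$-plane is an isometry of $\mathcal M$, and $\Gamma_tz(x)=z(te_1+x)$. Let $\mathsf H$ be the Haar probability measure, whose Fréchet function is constant.

Let $\phi$ have a smooth density with compact support in $(0,\pi/16)$. Let $U$ be an independent unit vector in $\mathbb R^3$ with density
$$
(1+U^\top S_iU)(1+\tau^\top U)
$$
relative to the uniform law. Here $S_i$ is a small symmetric matrix with trace zero, and $|\tau|\le1/2$. Let $Q_{i,\tau}$ be the law of $e_0\cos\phi+U\sin\phi$. It has a smooth density relative to $\mathsf H$, which is affine in $\tau$. Put
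$$
F_i(x,\tau)=\int d^2(z(x),v)\,Q_{i,\tau}(dv).
$$

At $e_0$, the squared distance to $e_0\cos\phi+U\sin\phi$ has gradient $-2\phi U$ and Riemannian Hessian $2\{UU^\top+\phi\cot\phi\,(I-UU^\top)\}$. For $\tau=0$ we have $EU=0$ and $E\,UU^\top=I/3+2S_i/15$. Therefore
$$
\nabla F_i(x,\tau)=H_ix-J_i\tau+O(|x|^2+|x||\tau|),\qquad H_i=\alpha I+\alpha'S_i,\tag{S.8}
$$
where $\alpha,\alpha'>0$ do not depend on $S_i$, and $J_i=2E\phi\,(I/3+2S_i/15)$ is invertible.

For a small fixed $\delta>0$, put
$$
B=\{I+\delta e_1(e_2+e_3)^\top+\delta(e_2+e_3)e_1^\top\}^{-1},\qquad S_1=\frac{\alpha}{\alpha'}\Big(\frac{3B}{\operatorname{tr}B}-I\Big),\qquad S_2=0 .
$$
Then $H_1$ is a positive multiple of $B$, and $B^{-1}e_l=e_l+\delta e_1$ for $l=2,3$. So there are constants $a_0>0$ and $a_1,a_2\in(0,1]$ with
$$
a_1H_1^{-1}e_l-a_2H_2^{-1}e_l=a_0e_1,\qquad l=2,3.\tag{S.9}
$$

Any Fréchet mean of $Q_{i,0}$ lies within distance $\pi/8$ of $e_0$. On that ball the Fréchet function is strictly geodesically convex, so the critical point $e_0$ is the unique mean. Hence we can fix $r_0,c_0>0$ such that:

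- the chart $z$ is bi-Lipschitz on $\{|x|\le r_0\}$;
- $\nabla^2F_i(x,\tau)\succeq c_0I$ for $|x|,|\tau|\le r_0$;
- outside $z(\{|x|<r_0\})$, the Fréchet function of $Q_{i,0}$ exceeds its minimum by at least $c_0$.

**Step 2: The parametric term.** Put $P_t^0=\frac12(\Gamma_t)_\#Q_{2,0}+\frac12\mathsf H$, whose Fréchet mean is $z(te_1)$. The laws $P_{2,t}=P_t^0$ and $P_{1,t}=P^0_{g_\theta(t)}$ satisfy (A1)–(A4), with $g_{21}=g_\theta$. The Kullback–Leibler divergence between the data laws at $\theta$ and at 0 is $O(m\theta^2)$. Le Cam's two-point argument, with $\theta$ a small multiple of $m^{-1/2}$, gives the lower bound $cm^{-1/2}$ for both targets.

This proves the theorem when $N=qm$ is bounded. From now on, $N$ is large.

**Step 3: Atoms near the cut locus.** Set
$$
K=2\lceil\log N\rceil,\qquad b=(c_2K/N)^{1/5},\qquad \eta=b^2/K\asymp N^{-2/5}(\log N)^{-3/5}.
$$
We choose the constant $c_2$ in Step 7, and a small constant $\epsilon\in(0,1/16)$ in Step 6. Constants in $O(\cdot)$ depend on neither choice. For large $N$ we have $b\le\epsilon$ and $Kb\le1$, so $b^4\le\eta b\le\epsilon\eta$.

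Take smooth functions $\chi,\psi:\mathbb R\to[0,1]$. Let $\chi$ have support in $[-2/3,2/3]$ and satisfy $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Let $\psi$ have support in $(-1,1)$ and equal 1 on $[-2/3,2/3]$. For $j\in\mathcal J=\{j:1/16\le jb\le5/16\}$, put
$$
\chi_j(t)=\chi(t/b-j),\qquad\psi_j(t)=\psi(t/b-j).
$$
Let $l(j)=2$ for even $j$ and $l(j)=3$ for odd $j$. On the support of $\zeta$, the vector $\bar e(t)=\sum_j\chi_j(t)e_{l(j)}$ is a convex combination of $e_2$ and $e_3$.

For $l=2,3$ and $r=1,\dots,K$, let $v_{lr}$ be the unit vector in the direction of $e_l-(r-\frac12)\eta e_0$. Put
$$
s_{lr}(x,t)=\langle z(te_1+x),v_{lr}\rangle=\frac{x_l-(r-\frac12)\eta\cos(t+x_1)}{\sqrt{1+x_2^2+x_3^2}\,\sqrt{1+(r-\frac12)^2\eta^2}} .
$$
Then
$$
d^2(z(te_1+x),v_{lr})=\min(\ell^+_{lr},\ell^-_{lr}),\qquad \ell^\pm_{lr}=(\pi/2\mp\arcsin s_{lr})^2,
$$
and the minimum is attained by the branch carrying the sign of $s_{lr}$. Both branches have uniformly bounded derivatives of each fixed order on $\{|x|\le r_0\}$. Moreover, $\ell_{lr}^--\ell_{lr}^+=2\pi\arcsin s_{lr}$, and $\nabla\ell^\pm_{lr}=\mp\pi e_l+O(b^2)$ when $x=O(b^2)$.

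For $t\le3/8$, define
$$
\kappa_{i,t}=\frac{\epsilon\eta}{\pi}\sum_{j\in\mathcal J}\chi_j(t)\sum_{r=1}^K\{1-(-1)^ra_i\zeta(t)\}\,\delta_{v_{l(j)r}} .
$$
This is a nonnegative measure of total mass $|\kappa_{i,t}|=O(b^2)$. The observation laws are
$$
P_{i,t}=\tfrac12(\Gamma_t)_\#Q_{i,\tau_i(t)}+\tfrac12\kappa_{i,t}+\tfrac12(1-|\kappa_{i,t}|)\mathsf H,\tag{S.10}
$$
with the tilts $\tau_i(t)$ constructed next.

**Step 4: The trajectories on $[0,3/8]$.** For $k\in\{0,\dots,K\}^{\mathcal J}$, put
$$
f(t)=\eta\cos t\sum_jk_j\psi_j(t)e_{l(j)},\qquad u(t)=\epsilon\eta\sum_j(2k_j-K)\chi_j(t)e_{l(j)},
$$
$$
\bar\tau_i(t)=J_i^{-1}\{H_if(t)-u(t)\}.
$$
These functions are affine in $k$. Their derivatives of orders 0, 1 and 2 are $O(b^2)$, $O(b)$ and $O(1)$, respectively.

Suppose now that all $k_j$ have the same parity $\omega\in\{0,1\}$. Let $\sigma_{jr}=+1$ for $r\le k_j$ and $\sigma_{jr}=-1$ otherwise. Since $K$ is even,
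$$
\sum_r\sigma_{jr}=2k_j-K,\qquad\sum_r(-1)^r\sigma_{jr}=-2\omega .
$$
Replace each squared distance to an atom by the branch with sign $\sigma_{jr}$. This gives the smooth function
$$
\Phi_i(x,\tau,t)=F_i(x,\tau)+\frac{\epsilon\eta}\pi\sum_j\chi_j(t)\sum_r\{1-(-1)^ra_i\zeta(t)\}\,\ell^{\sigma_{jr}}_{l(j)r}(x,t).
$$
For large $N$, its Hessian in $x$ is at least $c_0I/2$ for $|x|,|\tau|\le r_0$. For $x,\tau=O(b^2)$, (S.8) and the two sums above give
$$
\nabla\Phi_i=H_i(x-f)-J_i(\tau-\bar\tau_i)-2\epsilon\eta\omega a_i\zeta\bar e+O(b^4).\tag{S.11}
$$

For subject 2, take $\tau_2=\bar\tau_2$, and let $y_2(t)$ minimize $\Phi_2(\cdot,\tau_2(t),t)$ on $\{|x|\le r_0\}$. The gradient at 0 is $O(b^2)$. By strong convexity, $y_2=O(b^2)$, so $y_2(t)$ is an interior critical point. By (S.11),
$$
y_2=f+2\epsilon\eta\omega\zeta\,a_2H_2^{-1}\bar e+O(b^4).\tag{S.12}
$$
The map $(x,t)\mapsto\nabla\Phi_2(x,\tau_2(t),t)$ has time derivative $O(b)$ and second derivatives $O(1)$. Implicit differentiation gives $y_2'=O(b)$ and $y_2''=O(1)$.

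For subject 1, set
$$
\theta=2\epsilon\eta a_0\omega,\qquad y_1(t)=\{g_\theta(t)-t\}e_1+y_2(g_\theta(t)).
$$
Then the curves $Y_i(t)=z(te_1+y_i(t))$ satisfy $Y_1=Y_2\circ g_\theta$ exactly. Also $y_1'=O(b)$, $y_1''=O(1)$, and $y_1=y_2+\theta\zeta e_1+O(\eta b)$. By (S.9) and (S.12),
$$
y_1=f+2\epsilon\eta\omega\zeta\,a_1H_1^{-1}\bar e+O(\eta b).\tag{S.13}
$$
Define $\tau_1(t)$ by $\nabla\Phi_1(y_1(t),\tau_1(t),t)=0$. This is a linear system with matrix $-J_1+O(b^2)$, so $\tau_1=O(b^2)$ and $\tau_1',\tau_1''=O(1)$. Inserting (S.13) into (S.11) cancels the term involving $\omega$ and yields
$$
\tau_1=\bar\tau_1+O(\eta b).\tag{S.14}
$$

**Step 5: The laws on $[3/8,1]$.** All of $y_i$, $\tau_i$ and $\kappa_{i,t}$ vanish near $t=3/8$. The remaining time is used to give the atoms enough marginal mass for (A1). Nothing in this step depends on $k$.

Take smooth nondecreasing functions $\varphi_1$ and $\varphi_2$ that rise from 0 to 1 on $[1/2,5/8]$ and $[5/8,3/4]$, respectively. For $t\ge3/8$ and $i=1,2$, set
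$$
y_i(t)=\epsilon\varphi_1(t)(e_2+e_3),\qquad\kappa_{i,t}=\frac{\epsilon^2\varphi_2(t)}K\sum_{l,r}\delta_{v_{lr}},\qquad\Phi_i=F_i+\frac{\epsilon^2\varphi_2(t)}K\sum_{l,r}\ell^+_{lr}.
$$
Define $\tau_i(t)$ by $\nabla\Phi_i(y_i(t),\tau_i(t),t)=0$, define $P_{i,t}$ by (S.10), and put $Y_i(t)=z(te_1+y_i(t))$. For small $\epsilon$, we have $\tau_i=O(\epsilon)$ and $\tau_i',\tau_i''=O(1)$, and the Hessian of $\Phi_i$ is again at least $c_0I/2$. Since $g_\theta$ is the identity here, $Y_1=Y_2\circ g_\theta$ still holds.

**Step 6: Verification of the assumptions.** We first prove (A3). This also shows that $Y_i(t)$ is the Fréchet mean of $P_{i,t}$.

Let $|x|\le r_0$ and $\varrho=|x-y_i(t)|$. Up to a term that does not depend on $x$,
$$
2L_i(z(te_1+x),t)=\Phi_i(x,\tau_i(t),t)-\mathcal E(x).
$$
Here $\mathcal E(x)$ is the sum of $2\pi|\arcsin s_{lr}(x,t)|\,\kappa_{i,t}(\{v_{lr}\})$ over those atoms for which $s_{lr}(x,t)$ has the sign opposite to the branch used in $\Phi_i$.

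Suppose $t\le3/8$ and $\chi_j(t)>0$, which holds for at most two $j$. Put $l=l(j)$. Then $\psi_j(t)=1$, and every other bump in direction $e_l$ vanishes at $t$. Hence the $l$th coordinate of $f(t)$ is $k_j\eta\cos t$. By (S.12) and (S.13), the numerator of $s_{lr}(y_i(t),t)$ is
$$
(k_j-r+\tfrac12)\eta\cos t+O(\epsilon\eta).
$$
Since $\cos t>0.9$, for small $\epsilon$ we obtain
$$
\sigma_{jr}\,s_{lr}(y_i(t),t)\ge|k_j-r+\tfrac12|\,\eta/2 .
$$
The functions $s_{lr}$ are uniformly Lipschitz, and for every $A\ge0$ at most $4A$ half-integers have absolute value at most $A$. So only $O(\varrho/\eta)$ atoms contribute to $\mathcal E(x)$. Each has mass $O(\epsilon\eta)$ and satisfies $|s_{lr}(x,t)|=O(\varrho)$. Thus $\mathcal E(x)=O(\epsilon\varrho^2)$.

Suppose $t\ge3/8$ and $\kappa_{i,t}\ne0$. Then $s_{lr}(y_i(t),t)\ge\epsilon/2$ for all atoms. A sign change requires $\epsilon=O(\varrho)$, and in that case $\mathcal E(x)=O(\epsilon^2\varrho)=O(\epsilon\varrho^2)$.

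In both cases $\mathcal E(y_i(t))=0$, and strong convexity of $\Phi_i$ gives
$$
2L_i(z(te_1+x),t)-2L_i(Y_i(t),t)\ge\{c_0/4-O(\epsilon)\}\varrho^2 .
$$
At points outside this chart, the corresponding difference is at least $c_0-O(\epsilon)$, because $\tau_i$, $y_i$ and $|\kappa_{i,t}|$ are all $O(\epsilon)$. Fixing a sufficiently small $\epsilon$ proves (A3).

For small $\epsilon$ we also have $|y_i'|\le1/2$. All pairwise warps lie in $\{\mathrm{id},g_\theta,g_{-\theta}\}$. Hence (A4) holds, and (A2) holds by Example 2.

For (A1), the continuous part of $P_{i,t}$ has density at least $1/4$ relative to $\mathsf H$, with bounded second time derivative. The mass of each atom has second derivative $O(\eta b^{-2}+K^{-1})=O(K^{-1})$, while its marginal mass is at least $\epsilon^2/(8K)$. Thus all assumptions hold with a constant $C_0$ that does not depend on $N$, $n$ or $k$.

**Step 7: Hiding the parity.** Let $\mathbb P_k$ be the law of all the data. Let $\bar{\mathbb P}_k$ be the law obtained by replacing $\tau_1$ with $\bar\tau_1$ on $[0,3/8]$. The measures $\kappa_{i,t}$ do not depend on $k$ or $\omega$. So $\bar{\mathbb P}_k$ is defined for every $k\in\{0,\dots,K\}^{\mathcal J}$, and under it the density of each observation is affine in $k$.

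Only subject 1 is affected by the replacement. When all $k_j$ have the same parity, (S.14) gives
$$
\chi^2(\bar{\mathbb P}_k\,\|\,\mathbb P_k)\le\{1+O(\eta^2b^2)\}^m-1\le1\tag{S.15}
$$
for large $N$, because $m\eta^2b^2\le Nb^6/K^2=c_2b/K\to0$.

Let $\Lambda_\omega$ be the Binomial$(K,1/2)$ law conditioned on parity $\omega$. Since
$$
\sum_{x=0}^K(-1)^x\binom Kx x^r=0\qquad\text{for }0\le r<K,
$$
the laws $\Lambda_0$ and $\Lambda_1$ have equal moments of all orders below $K$.

Fix $q$ subjects, an index $j$, and all $k_{j'}$ with $j'\ne j$. For the $N$ observations of these subjects under $\bar{\mathbb P}_k$, the likelihood ratio of $k_j=x$ to $k_j=0$ is
$$
\prod_{a=1}^N(1+xW_a)=\sum_{A\subset\{1,\dots,N\}}x^{|A|}\prod_{a\in A}W_a .
$$
Under $k_j=0$, the $W_a$ are independent and centered. They are $O(\eta)$, and they vanish unless the observation time is within $b$ of $jb$. So $EW_a^2\le C_1\eta^2b$, where $C_1$ does not depend on $c_2$. The products over distinct sets $A$ are orthogonal. Hence the squared $L^2$ distance between the $\Lambda_0$-mixture and the $\Lambda_1$-mixture of these likelihood ratios is at most
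$$
\sum_{r\ge K}\binom NrK^{2r}(C_1\eta^2b)^r\le\sum_{r\ge K}\Big(\frac{3C_1c_2K}r\Big)^r\le2\exp(-2K),
$$
where we choose $c_2=1/(24C_1)$.

Now draw the $k_j$ independently from $\Lambda_\omega$, and let $\bar{\mathbb P}^\omega$ be the resulting mixture of the $\bar{\mathbb P}_k$. Changing the prior of one coordinate at a time shows that, on any $q$ subjects, the total variation distance between $\bar{\mathbb P}^0$ and $\bar{\mathbb P}^1$ is at most
$$
|\mathcal J|\exp(-K)\le N^{-1}.\tag{S.16}
$$

**Step 8: Conclusion.** Let $\mathcal R^*$ be the supremum in the theorem. For either target, the value at $t_0$ depends on $k$ only through $\omega$; call it $G_\omega$. Since $\theta=2\epsilon\eta a_0\omega$ and $\zeta(t_0)=1$, we have $|G_1-G_0|\ge c\eta$.

By Step 6, (S.15) and the Cauchy–Schwarz inequality, the mean of $\hat g(t_0)$ under $\bar{\mathbb P}_k$ is within $\sqrt2\,\mathcal R^*$ of $G_\omega$. The same then holds under $\bar{\mathbb P}^\omega$.

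On the other hand, $\hat g(t_0)$ is a convex combination of $[0,1]$-valued statistics of at most $q$ subjects. By (S.16), its means under $\bar{\mathbb P}^0$ and $\bar{\mathbb P}^1$ differ by at most $N^{-1}$. Therefore
$$
c\eta\le2\sqrt2\,\mathcal R^*+N^{-1}.
$$
Since $N^{-1}=o(\eta)$, this bound and Step 2 prove the theorem. ∎

*Remark.* Replace $y_1(t)$ by $y_1(t)+\delta'e_2$ for all $t$, with any $0<\delta'\le\eta b$, and solve for $\tau_1$ as before. This changes $\tau_1$ by $O(\eta b)$. The proofs of (A1)–(A3) and of (S.15) are unaffected, with the same $\bar{\mathbb P}_k$.

The first chart coordinate is strictly increasing along $Y_2$, so the two trajectories now have disjoint images. A single perturbation kernel therefore generates all subjects: it maps $Y_i(t)$ to $P_{i,t}$ and leaves all other points unperturbed. The lower bound for estimating $g_\theta$ thus persists under a common perturbation law, if one trajectory may deviate from the warped template by an arbitrarily small amount.

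*Proof of Corollary 1.* Let $\bar h=n^{-1}\sum_ih_i$. Then $\bar g_i=\bar h\circ h_i^{-1}$, so
$$
E\|\bar g_i-h_i^{-1}\|_\infty^2=E\|\bar h-\mathrm{id}\|_\infty^2\le E\|\bar h'-1\|_2^2\le C_0^2/n .
$$
Also $\|\hat h_i-h_i\|_\infty\le C_0\|\hat h_i^{-1}-h_i^{-1}\|_\infty$ and $(nm)^{-2/5}\le\min(n,m)^{-1/2}$. Theorem 2 gives the upper bound.

For the lower bound, let $\gamma_i$ independently equal $g_\theta$ with probability $\varpi$, and $\mathrm{id}$ otherwise. Put
$$
\bar\gamma=\varpi g_\theta+(1-\varpi)\,\mathrm{id},\qquad h_i=\gamma_i\circ\bar\gamma^{-1},\qquad P_{i,t}=P^0_{\gamma_i^{-1}(t)},
$$
with $P^0$ as in Step 2. All assumptions hold, $Eh_i=\mathrm{id}$, and the perturbation law is common to all subjects.

First take $\varpi=1/2$ and $\theta=cm^{-1/2}$, with $c$ small. The two possible values of $h_1$ differ by order $m^{-1/2}$, while the corresponding data laws have total variation distance at most $1/2$.

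Next take $\theta=\theta_0$, and compare $\varpi=1/2$ with $\varpi=1/2+cn^{-1/2}$. The two joint laws of $(\gamma_1,\dots,\gamma_n)$ and the data have total variation distance at most $1/2$. For either value of $\gamma_1$, the two targets $h_1$ differ by order $n^{-1/2}$.

The two-point argument gives lower bounds of order $m^{-1/2}$ and $n^{-1/2}$, respectively. ∎
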